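# One Probe Before Play Suffices in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that must pick a link before seeing any link quality suffers regret of order $\sqrt T$ over $T$ rounds. For $N$ adversarial arms, probing two arms and playing the better one is known to remove the dependence on $T$. In this paper, we ask whether a single probe is enough. The question is difficult because one value gives no comparison, and the losses have no distribution against which it can be judged. We show that one probe suffices when the controller may then play an unprobed arm. For $N$ arms, the minimax regret is $\Theta(\min\{N,T\})$. For affine losses on any finite set $A\subset\mathbb R^d$, it is $O(d\log^2|A|)$ for every horizon. On the hypercube we determine it up to a factor $O(\log T)$. For bounded convex losses, it is $O(d^4\log^2T)$, and logarithmic growth is unavoidable already for $d=1$. The bounds for affine and convex losses follow from one general theorem. We also give efficient algorithms for $N$ arms and for shortest path routing.

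## I. Introduction

Link qualities in a network change for reasons, such as blockage and interference, that are hard to capture by a fixed distribution. The adversarial bandit model [2] makes no statistical assumption and compares the controller with the best fixed action in hindsight. Its regret grows as $\sqrt T$, and this remains true even if all losses are revealed after each decision.

A controller can often take a measurement before it decides. Bhaskara et al. [3] studied a learner that probes $k\ge2$ arms and plays the best of them, and asked whether it can beat $\sqrt T$ against an adversary. Guan [4] recently showed that two probes give regret $\Theta(\min\{N,T\})$. In that model, $k=1$ is the ordinary bandit problem, since the probed arm must be played.

The joint probing and play framework of Xu, Zhang and Zheng [1] has no such restriction. Its controller may reject what it has measured and play an *unprobed* arm. A probe then improves the current decision and also supplies information for later ones. Their play rule compares the probed values with the estimated means of the unprobed arms, and it relies on independent stochastic link rates.

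In this work, we take this idea to the adversarial setting and settle whether a *single* probe removes the $\sqrt T$ regret. To our knowledge, the answer was known only for linear losses on the Euclidean ball [5]. The obstacle is that the adversary can add a common random offset to all arms, so that one value says almost nothing about which arm is better.

We replace the mean of the unprobed arm by a random threshold. The resulting gain is only quadratic in the difference between two losses. However, the same square measures the noise in an observed loss difference. Each round therefore offers either a large gain or an accurate observation. Our contributions are as follows.

- We bound the one-probe regret of a general convex class of losses in terms of an exploration coefficient (Theorem 1).
- For affine losses on a finite set $A$, we obtain regret $O(d\log|A|\cdot\min\{\log|A|,\log T\})$. For convex losses, we obtain $O(d^4\log^2T)$ without Lipschitz or smoothness assumptions (Corollaries 1 and 2).
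- We give efficient algorithms with regret $45N$ for $N$ arms and $O(m^3\log T)$ for routing in an acyclic graph with $m$ edges (Theorems 2 and 3). The first attains the optimal two-probe rate with one probe.
- We prove lower bounds of order $\min\{N,T\}$ for $N$ arms, $\min\{d^2,T\}$ for the hypercube, and $d\log(T/d)$ for convex losses (Theorem 4).

## II. Related Work

**Learning with probes:** Falling back on an unprobed alternative is a classical option when distributions are known [6], and [1] learns such policies online. Against the best single arm, [3] obtains horizon-independent regret under full information and for independent stochastic arms. The closest work to ours is [4], which handles arbitrary reward sequences. It uses same-round differences as estimates and lets the gain from probing pay for the stability term of mirror descent. Our Theorems 2 and 3 use the same accounting. However, the learner in [3], [4] receives the best of at least two arms, whereas ours decides after seeing one value. In [5], one query per round gives $O(\log T)$ regret for linear losses on the Euclidean ball. There a query at $x$ also compares $x$ with $-x$, a symmetry that arms, paths and convex losses lack. Best-action queries [7], [8] and noisy pairwise probes [9] also provide comparisons directly.

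**Extra feedback and quadratic gains:** Observing a second value only after the decision leaves the regret at order $\sqrt T$ for linear losses [10]. Saad and Blanchard [11] obtain constant regret with limited advice from a quadratic gain like ours. Theirs comes from averaging two predictions under an exp-concave loss, while we assume no curvature. Our random threshold is the device in Cover's puzzle of guessing the larger of two numbers after seeing one [12].

**Information-theoretic analysis:** Theorem 1 follows the information ratio method [13], with minimax duality as in [14] and a power potential as in [15]. Lemma 2 has the form of the exploration theorem of Bubeck and Eldan [16], with smaller powers of $d$ and no logarithmic factors. Like Lattimore [17], we compare points on lines through the minimizer. These works consider learners without probes, and their regret bounds grow polynomially in $T$.

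## III. System Model and Problem Formulation

In this section, we define the one-probe protocol and the loss classes that we study.

### A. Adversarial bandits with one probe

Let $A$ be a set of actions and $\mathcal F$ a class of functions $A\to[0,1]$. The horizon $T\ge2$ is known. An adversary fixes $f_1,\dots,f_T\in\mathcal F$ in advance. In round $t$, the controller may probe one action and see its value under $f_t$. It then plays any $a_t\in A$, and it incurs and observes $f_t(a_t)$. The regret of a randomized policy is

$$\mathsf{Reg}(T)=\sup_{f_1,\dots,f_T}\Big(\mathbb E\sum_{t=1}^Tf_t(a_t)-\inf_{z\in A}\sum_{t=1}^Tf_t(z)\Big).$$

Let $\mathsf{Reg}^\star(T)$ be its infimum over policies. Probes are exact and free; Remark 2 adds an overhead.

### B. Loss classes

We consider three classes.

- *$N$ arms:* $|A|=N$ and $\mathcal F=[0,1]^A$.
- *Affine losses:* $A\subset\mathbb R^d$, and $\mathcal F$ consists of the affine functions that map $A$ into $[0,1]$. In routing, $A$ is a set of paths and a probe returns the total delay of one path.
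- *Convex losses:* the action set is a convex body $K\subset\mathbb R^d$, and $\mathcal F$ consists of all convex functions $K\to[0,1]$.

## IV. The Offline Case

In this section, we study one round in which the loss has a known distribution. The losses of different actions may be arbitrarily correlated. We begin with the play rule.

> **Algorithm 1: Duel$(a,b)$**
> 1. Let $(i,j)$ be $(a,b)$ or $(b,a)$ with equal probability.
> 2. Probe $i$.
> 3. Play the unprobed action $j$ with probability $f(i)$. Otherwise play $i$.

**Observation 1.** *For every $f:A\to[0,1]$, the expected loss of Duel$(a,b)$ is*

$$\frac{f(a)+f(b)}2-\frac{(f(a)-f(b))^2}2.$$

Indeed, the expected loss given $(i,j)$ is $f(i)+f(i)(f(j)-f(i))$, and we average over the two orders.

### A. Exploration with a probe

A probe can also inspect a poor action while the controller plays a good one. The next definition measures how well this can be done. Let $A$ be finite and let $\mathcal F$ be a convex set.

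**Definition 1.** The class $\mathcal F$ is *$\Gamma$-explorable* if, for every $\mu\in\mathcal F$, every minimizer $b$ of $\mu$ and every $\epsilon\in[\frac1{2T},1]$, there is a distribution $q$ on $A$ with the following property. For any $\mu'\in\mathcal F$, put $u=\mu-\mu(b)+\epsilon$ and $v=\mu'-\mu'(b)+\epsilon$. If $\min_av(a)\le0$, then

$$\mathbb E_{a\sim q}\min\Big\{1,\Big(\frac{v(a)-u(a)}{u(a)}\Big)^2\Big\}\ge\frac1\Gamma.\tag{1}$$

Thus $q$ finds a relative discrepancy with every loss under which some action beats $b$ by $\epsilon$.

**Lemma 1.** *Affine losses on a finite set $A\subset\mathbb R^d$ are $d$-explorable.*

*Proof.* Let $x_a=(a-b)/u(a)$. By the Kiefer–Wolfowitz theorem [18], applied in the span of these vectors, there is a distribution $q$ such that
$$\max_a\langle\theta,x_a\rangle^2\le d\,\mathbb E_{a\sim q}\langle\theta,x_a\rangle^2\quad\text{for all }\theta.$$
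The function $v-u$ is affine and vanishes at $b$. Hence $y(a)=(v(a)-u(a))/u(a)$ equals $\langle\theta,x_a\rangle$ for some $\theta$. If $\min v\le0$, then $Y=\max_a|y(a)|\ge1$. Therefore $\mathbb E_q\min\{1,y^2\}\ge\mathbb E_q\,y^2/Y^2\ge1/d$. ∎

For convex losses, we use a geometric statement that will be discretized in Section V.

**Lemma 2.** *Let $K\subset\mathbb R^d$ be a convex body and let $u:K\to(0,\infty)$ be convex and Lipschitz. There is a probability measure $q$ on $K$ such that every convex $v:K\to\mathbb R$ that is nonpositive at some point satisfies*

$$q\Big\{x:|v(x)-u(x)|>\frac{u(x)}{4d}\Big\}\ge\frac1{4(d+1)}.$$

*Proof.* For $z\in K$, define for almost every $x\in K$

$$h_z(x)=\frac{u(x)+\langle\nabla u(x),z-x\rangle}{u(x)^{d+1}}.$$

These functions are bounded and depend affinely on $z$. They span a subspace of $L^1(K)$ of dimension $n\le d+1$, which is nonzero by (3) below. By Auerbach's lemma, this subspace has a basis $e_1,\dots,e_n$ of unit vectors in which every coordinate of any $h$ has absolute value at most $\|h\|_1$. Let $q$ have density $\frac1n\sum_i|e_i|$. For every $z$ and every measurable $E$,

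$$\int_E|h_z|\le(d+1)\,\|h_z\|_1\,q(E).\tag{2}$$

Now fix $v$ and $z$ with $v(z)\le0$, and let $E$ be the set in the statement. Use polar coordinates $x=z+\rho\theta$ with $0\le\rho\le R(\theta)$. On each ray, regard $u$ and $v$ as functions of $\rho$ and put $Q(\rho)=(\rho/u(\rho))^d$. This function is Lipschitz, $Q(0)=0$, and for almost all $(\rho,\theta)$,

$$Q'(\rho)=d\rho^{d-1}\,\frac{u-\rho u'}{u^{d+1}}=d\rho^{d-1}h_z(x).$$

Integrating over all rays gives

$$\int_Kh_z=\frac1d\int Q(R(\theta))\,d\theta>0,\quad\text{and hence}\quad\int_Kh_z^+\ge\frac12\|h_z\|_1.\tag{3}$$

By convexity, $u-\rho u'$ is non-increasing. So each ray has a point $\rho^*$ such that, almost everywhere, $Q'>0$ before $\rho^*$ and $Q'\le0$ after it. Let $B$ be the set of $\rho\in(0,\rho^*]$ for which $x\notin E$.

Take $\rho_1<\rho_2$ in $B$. Convexity and $v(z)\le0$ give $v(\rho_1)/\rho_1\le v(\rho_2)/\rho_2$. With $\kappa=1/(4d)$, it follows that
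$$(1-\kappa)\frac{u(\rho_1)}{\rho_1}\le(1+\kappa)\frac{u(\rho_2)}{\rho_2}.$$
Thus $Q(\rho_1)\ge(1-2\kappa)^dQ(\rho_2)\ge Q(\rho_2)/2$. If $B$ is nonempty, then

$$\int_BQ'\le Q(\sup B)-Q(\inf B)\le\frac12Q(\rho^*)=\frac12\int_0^{R(\theta)}(Q')^+.$$

Integrating over rays and using (3), we get $\int_Eh_z^+\ge\frac12\int_Kh_z^+\ge\frac14\|h_z\|_1$. The lemma follows from (2). ∎

### B. Trading regret for information

Consider a finitely supported joint distribution of a loss $f\in\mathcal F$ and a comparator $Z\in A$. Let $p$ be the law of $Z$. Define

$$L=\max\{2,\ln|A|\},\qquad M=\min\{L,\ln(2T)\},\qquad\alpha=1-1/L.$$

The controller will keep a record $O$ of the round. Let $P$ be the law of $O$, and let $P_z$ be its law given $Z=z$. We measure the information in $O$ by

$$I=\sum_{z:\,p(z)>0}p(z)^\alpha H^2(P_z,P),\qquad H^2(P',P)=\sum_o\Big(\sqrt{P'(o)}-\sqrt{P(o)}\Big)^2.$$

To keep the feedback finite, the controller rounds each value that it sees to an adjacent multiple of $1/T$, independently and without bias. This adds variance at most $1/(4T^2)$ to each value. Observation 1 is unaffected.

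**Lemma 3.** *If $\mathcal F$ is $\Gamma$-explorable, there is a one-round policy that uses only rounded values and whose played action $a^{\rm pl}$ satisfies*

$$\mathbb E[f(a^{\rm pl})-f(Z)]\le\frac1T+196\,\Gamma MI.$$

*Proof.* Let $\mu=\mathbb Ef$ and $\mu_z=\mathbb E[f\mid Z=z]$. Both lie in $\mathcal F$. Let $b$ minimize $\mu$, and define

$$D_a=f(a)-f(b),\qquad r=\mathbb E[f(b)-f(Z)],\qquad G=\frac12\max_a\big(\mathbb ED_a^2-\mathbb ED_a\big)\ge0.$$

The policy tosses a fair coin.

- On heads, it runs Duel$(a,b)$ for an action $a$ attaining $G$, and records only the coin. By Observation 1, its expected loss is $\mu(b)-G$.
- On tails, it probes $a\sim q$ and plays $b$. It records $a$ and the difference $\tilde D_a$ of the two rounded values.

The expected regret is $r-G/2$ for every $q$. If $r\le1/T$ or $G\ge2r$, any $q$ will do. We therefore assume $r>1/T$ and $G<2r$.

We first choose a scale. Let $\epsilon_z=\mu_z(b)-\mu_z(z)\le1$, so that $r=\sum_zp(z)\epsilon_z$. Put $\tau(s)=p\{z:\epsilon_z\ge s\}$. Let $\epsilon$ maximize the upper semicontinuous function $s\,\tau(s)^\alpha$ on $[r/2,1]$, and let $W$ be the maximum. Then

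$$\frac r2\le\int_{r/2}^1\tau(s)\,ds\le\int_{r/2}^1\min\{1,(W/s)^{1/\alpha}\}\,ds\le MW.\tag{4}$$

For the last step, the integral over $(0,\infty)$ equals $W/(1-\alpha)=LW$. The integrand is also at most $W/s$, which gives the bound $W\ln(2/r)\le W\ln(2T)$.

Let $q$ be given by Definition 1 for $(\mu,b,\epsilon)$. Note that $u(a)=\mathbb ED_a+\epsilon\ge\epsilon$. Since $G$ is small, every difference has a small second moment:

$$\mathbb E\tilde D_a^2\le\mathbb ED_a+2G+\frac1{2T^2}\le\mathbb ED_a+\frac92r\le9u(a).\tag{5}$$

Fix $z$ with $\epsilon_z\ge\epsilon$ and let $v=\mu_z-\mu_z(b)+\epsilon$, so that $v(z)\le0$. For a fixed $a$, let $w$ and $w_z$ be the laws of $\tilde D_a$ without and with conditioning on $Z=z$. Let $H_a^2=H^2(w_z,w)$. The means of these laws differ by $v(a)-u(a)$. We have

$$w_z-w=(\sqrt{w_z}-\sqrt w)^2+2\sqrt w\,(\sqrt{w_z}-\sqrt w).$$

Using $|\tilde D_a|\le1$, the Cauchy–Schwarz inequality and (5), we obtain

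$$|v(a)-u(a)|\le H_a^2+6H_a\sqrt{u(a)}.$$

Either $H_a^2\ge u(a)$, or the right side is at most $7H_a\sqrt{u(a)}$. In both cases,

$$H_a^2\ge\frac\epsilon{49}\min\Big\{1,\Big(\frac{v(a)-u(a)}{u(a)}\Big)^2\Big\}.$$

By (1), $H^2(P_z,P)=\frac12\mathbb E_{a\sim q}H_a^2\ge\epsilon/(98\Gamma)$. Since $\sum_{z:\epsilon_z\ge\epsilon}p(z)^\alpha\ge\tau(\epsilon)^\alpha$, we get $I\ge W/(98\Gamma)$. Now (4) gives $r\le196\,\Gamma MI$. ∎

## V. The Online Setting

In this section, we return to unknown loss sequences. We first turn Lemma 3 into a general regret bound, and then give two explicit algorithms.

### A. A general regret bound

**Theorem 1.** *If $A$ is finite and $\mathcal F$ is convex and $\Gamma$-explorable, then*

$$\mathsf{Reg}^\star(T)\le1+340\,\Gamma L\min\{L,\ln(2T)\},\qquad L=\max\{2,\ln|A|\}.$$

*Proof.* Regard the rounding as a chance move. There are finitely many deterministic policies that use only rounded values. By the minimax theorem for bounded games in which one player has finitely many strategies, it suffices to attain the bound in expectation against every known, finitely supported prior on loss sequences.

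Fix such a prior and let $Z$ be a best action in hindsight. In round $t$, apply Lemma 3 to the law of $(f_t,Z)$ given the earlier records. Let $p_t$ be the posterior of $Z$, let $I_t$ be the resulting information, and let $\mathbb E_t$ denote expectation given these records.

Put $\Phi_t=\sum_zp_t(z)^\alpha$, so that $1\le\Phi_t\le|A|^{1/L}\le e$. By Bayes' rule,

$$\mathbb E_t\Phi_{t+1}=\sum_zp_t(z)^\alpha\sum_oP_z(o)^\alpha P(o)^{1-\alpha}.$$

Since $\alpha\ge1/2$, the weighted AM–GM inequality gives, for $x,y\ge0$,

$$x^\alpha y^{1-\alpha}\le(2\alpha-1)x+2(1-\alpha)\sqrt{xy}=\alpha x+(1-\alpha)y-(1-\alpha)(\sqrt x-\sqrt y)^2.$$

Hence $\mathbb E_t\Phi_{t+1}\le\Phi_t-I_t/L$, and so $\mathbb E\sum_tI_t\le(e-1)L$. Summing Lemma 3 over $t$ completes the proof, since $196(e-1)<340$. ∎

**Corollary 1.** *For affine losses on a finite set $A\subset\mathbb R^d$,*
$$\mathsf{Reg}^\star(T)\le1+340\,dL\min\{L,\ln(2T)\}.$$
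*For an arbitrary set $A\subset\mathbb R^d$, $\mathsf{Reg}^\star(T)=O(d^2\log^2T)$.*

*Proof.* The first claim follows from Lemma 1. In general, $A$ has diameter at most 1 in the seminorm $\|a-a'\|=\sup_{f\in\mathcal F}|f(a)-f(a')|$ on the span of $A-A$. It therefore has a $1/T$-net of size at most $(1+2T)^d$. Restricting to this net adds at most 1 to the regret. ∎

**Corollary 2.** *For convex losses on any convex body $K\subset\mathbb R^d$, $\mathsf{Reg}^\star(T)=O(d^4\log^2T)$.*

*Proof.* The regret is at most $T$, so we may assume $T\ge d$. By John's theorem, after an affine change of coordinates, $K$ contains the unit ball and lies in the ball of radius $d$ about the origin. Let $K'=(1-1/T)K$.

The ball of radius $1/T$ about any point of $K'$ lies in $K$. Hence every loss is $T$-Lipschitz on $K'$. Moreover, $f((1-1/T)z)\le f(z)+1/T$ for $z\in K$.

Put $\omega=1/(36dT)$ and take an $(\omega/T)$-net $A\subset K'$ with $|A|\le(1+72d^2T^2)^d$. Moving $x\in K'$ to a nearest net point $\bar x$ changes any loss by at most $\omega$. Restricting to $A$ therefore adds at most 2 to the regret.

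We check Definition 1 for the restrictions of the losses to $A$. The functions $u$ and $v$ extend to convex Lipschitz functions on $K'$, where $u\ge\epsilon-\omega>0$. Draw $x$ from the measure that Lemma 2 gives for $u$ on $K'$, and let $q$ be the law of $\bar x$. With probability at least $1/(4(d+1))$,

$$|v(\bar x)-u(\bar x)|\ge\frac{u(\bar x)-\omega}{4d}-2\omega\ge\frac{u(\bar x)}{8d},$$

where the last step uses $u(\bar x)\ge\epsilon\ge18d\omega$. Thus we may take $\Gamma=256\,d^2(d+1)$. Theorem 1 applies with $L=O(d\log T)$. ∎

**Remark 1.** Theorem 1 proves that a policy exists, but does not give an efficient one. The next two subsections give efficient algorithms for the main special cases.

### B. An optimal algorithm for $N$ arms

Algorithm 2 probes with probability $\lambda\in(0,1]$ in each round. It uses mirror descent with the regularizer $\psi(p)=\sum_a\phi(p(a))$, where $\gamma=1/N$ and

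$$\phi(x)=N\big[x\ln x-(x+\gamma)\ln(x+\gamma)\big],\qquad\phi''(x)=\frac1{x(x+\gamma)}.$$

We write $B_\psi$ and $B_\phi$ for the Bregman divergences, and $\mathbf e_a$ for the unit vector of arm $a$.

> **Algorithm 2: One-probe mirror descent**
>
> Set $\eta=\lambda/32$ and let $p_1$ be uniform. In round $t$, draw $b\sim p_t$, set $g_t=0$, and take one of three branches.
> 1. With probability $1-\lambda$, play $b$ without probing.
> 2. With probability $\lambda/2$, draw $a\sim p_t$ and run Duel$(a,b)$.
> 3. With probability $\lambda/2$, draw $a$ with probability $(p_t(a)+\gamma)/2$, probe $a$ and play $b$. Set $g_t=\dfrac{4(f_t(a)-f_t(b))}{p_t(a)+\gamma}\,\mathbf e_a$.
>
> Let $p_{t+1}$ minimize $\eta\langle g_t,p\rangle+B_\psi(p,p_t)$ over the simplex.

**Theorem 2.** *Algorithm 2 has $\mathsf{Reg}(T)\le45N/\lambda^2$ for every $T$. In particular, $\lambda=1$ gives regret at most $45N$.*

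*Proof.* Let $m_t$ and $V_t$ be the mean and variance of $f_t$ under $p_t$. By Observation 1, the conditional expected loss in round $t$ is $m_t-\lambda V_t/2$. Also, $\mathbb E_tg_t=\lambda(f_t-m_t\mathbf 1)$.

The iterates are positive because $\phi'(0+)=-\infty$. For each arm $z$, the optimality condition for $p_{t+1}$ gives

$$\eta\langle g_t,p_t-\mathbf e_z\rangle\le B_\psi(\mathbf e_z,p_t)-B_\psi(\mathbf e_z,p_{t+1})+\xi_t,\tag{6}$$

where $\xi_t=\eta\langle g_t,p_t-p_{t+1}\rangle-B_\psi(p_{t+1},p_t)$.

The term $\xi_t$ vanishes outside branch 3. In that branch, put $s=p_t(a)$ and $y=\eta g_t(a)$. Then
$$\xi_t\le\sup_{x\ge0}\{y(s-x)-B_\phi(x,s)\}.$$
On $(0,2s]$, we have $\phi''\ge1/(4s(s+\gamma))$. Therefore $\phi'(2s)-\phi'(s)\ge1/(4(s+\gamma))\ge|y|$, and the supremum is attained in $[0,2s]$. It follows that

$$\xi_t\le2y^2s(s+\gamma)=32\eta^2(f_t(a)-f_t(b))^2\frac s{s+\gamma}.$$

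Averaging over the branch, $a$ and $b$ gives $\mathbb E_t\xi_t\le16\lambda\eta^2V_t$.

Next, $\phi(0)=\ln N$, $\phi(\gamma)=\ln N-2\ln2$ and $\phi(1)<0$. Hence $B_\psi(\mathbf e_z,p_1)=\psi(\mathbf e_z)-\psi(p_1)\le2N\ln2$. Summing (6), taking expectations and dividing by $\lambda\eta$, we obtain

$$\mathbb E\sum_t(m_t-f_t(z))\le\frac{64N\ln2}{\lambda^2}+\frac\lambda2\,\mathbb E\sum_tV_t.$$

The gain from the duels cancels the last term. ∎

**Remark 2.** Suppose that each probe adds an overhead of at most $c$ to the loss. This is the case when it uses a fraction $c$ of the transmission time, as in [1]. The regret including overhead is then at most $45N/\lambda^2+c\lambda T$. Taking $\lambda=\min\{1,(N/(cT))^{1/3}\}$ gives $O(N+N^{1/3}(cT)^{2/3})$.

### C. Dealing with large action spaces

Consider affine losses on a finite set $A$. Passing to its affine hull, assume that $K=\operatorname{conv}A$ has full dimension $d$. Let $R$ be a $\vartheta$-self-concordant barrier on $K$, and write $\|g\|_x^2=g^\top\nabla^2R(x)^{-1}g$. Let $x_t$ minimize $\eta\sum_{s<t}\langle g_s,x\rangle+R(x)$. We use three facts from Abernethy, Hazan and Rakhlin [19].

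- If $v^\top\nabla^2R(x_t)v\le1$, then $x_t\pm v\in K$.
- If $\eta\|g_t\|_{x_t}\le1/4$ for all $t$, then every interior point $x$ satisfies
$$\sum_t\langle g_t,x_t-x\rangle\le2\eta\sum_t\|g_t\|_{x_t}^2+\frac{R(x)-R(x_1)}\eta.$$
- If $x=(1-1/T)z+x_1/T$ with $z\in K$, then $R(x)-R(x_1)\le\vartheta\ln T$.

> **Algorithm 3: One-probe barrier method**
>
> Set $\eta=1/(4d^2)$. In round $t$:
> 1. Draw $v$ uniformly from a basis that is orthonormal for $\nabla^2R(x_t)$.
> 2. Draw $a,b\in A$ with means $x_t+v$ and $x_t-v$.
> 3. With probability $1/2$, run Duel$(a,b)$ and set $g_t=0$.
> 4. Otherwise, probe one of $a,b$ chosen uniformly and play the other. Set $g_t=d\,(f_t(a)-f_t(b))\,\nabla^2R(x_t)v$.

**Theorem 3.** *Algorithm 3 has $\mathsf{Reg}(T)\le4d^2\vartheta\ln T+1$.*

*Proof.* Let $D_t=f_t(a)-f_t(b)$. By Observation 1, the conditional expected loss is $f_t(x_t)-\mathbb E_tD_t^2/4$. Since $\mathbb E_t[D_t\mid v]=2\langle\nabla f_t,v\rangle$ and $d\,\mathbb E_tvv^\top=\nabla^2R(x_t)^{-1}$, we have $\mathbb E_tg_t=\nabla f_t$.

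In step 4, $\|g_t\|_{x_t}=d|D_t|$. Thus $\eta\|g_t\|_{x_t}\le1/4$, and $2\eta\,\mathbb E_t\|g_t\|_{x_t}^2=\mathbb E_tD_t^2/4$, which the gain cancels. The regret against $(1-1/T)z+x_1/T$ is therefore at most $4d^2\vartheta\ln T$. Replacing this point by $z$ adds at most 1. ∎

For source–destination paths in a directed acyclic graph with $m$ edges, $K$ is the unit flow polytope. The logarithmic barrier gives $d,\vartheta\le m$, and step 2 is a random walk along a flow. One path probe per round thus gives regret $O(m^3\log T)$ in polynomial time.

## VI. Lower Bounds

In this section, we show how close the above bounds are to optimal. The results hold for all one-probe policies.

**Theorem 4.**

*(a) For $N$ arms, $\mathsf{Reg}^\star(T)\ge\frac12\min\{T,\lfloor N/4\rfloor\}$.*

*(b) For affine losses on $\{0,1\}^d$, $\mathsf{Reg}^\star(T)\ge\frac1{272}\min\{T,d^2/18\}$.*

*(c) For convex losses on $[-1,1]^d$ and $T\ge d$, $\mathsf{Reg}^\star(T)\ge\frac d{4736}\log_{16}(T/d)$. This holds even if the losses are 1-Lipschitz and are fully revealed after each play.*

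*Proof.* Each part uses a random loss sequence, so we may assume that the policy is deterministic and always probes. Unused rounds have zero loss.

*(a)* One uniformly chosen arm always has loss 0, and the others have loss 1. By the end of round $t$, the policy has probed or played at most $2t$ arms. It has met the good arm with probability at most $2t/N$. Each round $t\le N/4$ therefore contributes at least $1/2$.

*(b)* Draw $\sigma$ uniformly from $\{\pm1\}^d$, and let $z_i=\mathbf 1\{\sigma_i=-1\}$. In each round, independently draw $J$ uniformly from $\{1,\dots,d\}$ and $C$ uniformly from $\{1,\dots,16\}$. Draw a sign $S$ with conditional mean $\sigma_J/2$, and set

$$f_t(a)=(C+Sa_J)/17.$$

We first bound what earlier rounds reveal. Give the policy $C$ after each round, and let $P_\sigma$ be the law of its history before round $t$. Given the past and $C$, the two observations in a round partition the $2d$ values of $(J,S)$ into at most 9 cells. The partition does not depend on $\sigma$.

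Every value of $(J,S)$ has probability at least $1/(4d)$. Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. This flip changes only the probabilities of $(i,1)$ and $(i,-1)$, each by $1/(2d)$. The one-round KL divergence is at most the $\chi^2$ divergence, which is at most

$$\sum_{s=\pm1}\frac1{d\,|\mathrm{cell}(i,s)|}.$$

The sum of these bounds over $i$ is at most $9/d$. By the chain rule, $\sum_i\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le9(t-1)/d$.

Suppose $t-1\le d^2/18$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_\sigma$ and $P_{\sigma^i}$ is at most $1/2$ on average over $i$. Any action computed from the history and independent randomness thus differs from $z$ in at least $d/4$ coordinates in expectation.

We next bound the help given by the current probe. Reduce its numerator modulo 16 to obtain $C'\in\{1,\dots,16\}$. Then $C'$ is uniform and independent of $\sigma,J,S$ and the past. It differs from the numerator with probability at most $1/16$. Let $a'$ be the action that the policy would play on seeing $C'/17$. We have

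$$17\,\mathbb E[f_t(a_t)-f_t(z)]\ge\mathbb E[S(a'_J-z_J)]-\frac1{16}=\frac{\mathbb E\|a'-z\|_1}{2d}-\frac1{16}\ge\frac1{16}.$$

Summing over $t\le\min\{T,\lceil d^2/18\rceil\}$ proves (b).

*(c)* First let $d=1$. For a sign $S$, define the convex function $h_S(y)=\max\{Sy,2|y|-3\}$. Write $h_S=h^0+Sh^1$, where $h^0=(h_{+1}+h_{-1})/2$. Then $h^0\ge0$ and $|h^1|\le1$ everywhere, and $h_S(y)=Sy$ on $[-1,1]$.

The sequence runs in stages $k=0,1,\dots$, with independent uniform signs $\sigma_k$. Put

$$w_k=4^{-k},\qquad c_0=0,\qquad c_{k+1}=c_k-\tfrac34\sigma_kw_k.$$

Stage $k$ lasts $\lceil1/(8w_k^2)\rceil$ rounds. In each of them, draw $C$ uniformly from $[1,33)$ and an independent sign $S$ with conditional mean $\sigma_kw_k/2$. Set

$$f_t(x)=\frac1{37}\Big[C+w_k\,h_S\Big(\frac{x-c_k}{w_k}\Big)\Big].$$

This function is convex and 1-Lipschitz, and it maps $[-1,1]$ into $[0,1]$.

Let $z$ be the center obtained after the last stage. The intervals $[c_k-w_k,c_k+w_k]$ are nested, so $\sigma_k(z-c_k)/w_k\in[-1,-\frac12]$ for every stage. Hence $\mathbb E[37f_t(z)-C]\le-w_k^2/4$ in stage $k$.

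For the policy, the past depends on $\sigma_k$ only through fewer than $1/(8w_k^2)$ signs. Each contributes KL divergence at most $w_k^2$. The laws of the past under $\sigma_k=\pm1$ are therefore within total variation distance $1/4$.

The sign $S$ shifts the numerator of the current probe by at most $w_k$. Absorb this shift into $C$ modulo 32, as in (b). This gives a substitute probe value that is independent of $(\sigma_k,S)$ given the past. It equals the real value with probability at least $1-w_k/32$. Let $c_k+w_ky'$ be the response to the substitute. Then

$$\mathbb E[37f_t(a_t)-C]\ge\frac{w_k^2}2\,\mathbb E[\sigma_kh^1(y')]-2w_k\cdot\frac{w_k}{32}\ge-\frac{w_k^2}8-\frac{w_k^2}{16}.$$

Each round contributes regret at least $w_k^2/(16\cdot37)$, so each stage contributes at least $1/4736$. The first $n$ stages take at most $16^{n-1}$ rounds. Thus at least $1+\lfloor\log_{16}T\rfloor$ stages fit in the horizon.

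For general $d$, run an independent copy on each coordinate in turn, for $\lfloor T/d\rfloor$ rounds each. Since $1+\lfloor\log_{16}\lfloor T/d\rfloor\rfloor\ge\log_{16}(T/d)$, this proves (c). ∎

For $N=2,3$, part (b) with $d=1$ gives a positive constant, after duplicating an arm if needed. Together with part (a) and Theorem 2, this proves $\mathsf{Reg}^\star(T)=\Theta(\min\{N,T\})$ for all $N\ge2$. Part (b) also matches Corollary 1, combined with the trivial bound $T$, up to a factor $O(\log T)$ on the hypercube.

## VII. Conclusion

We have shown that one probe, together with the freedom to play an unprobed action, removes the $\sqrt T$ regret of adversarial bandits. The regret is independent of the horizon for every finite action set, and we determined its order for $N$ arms. For affine and convex losses on general domains it is at most polylogarithmic in $T$, and for convex losses it cannot in general be bounded. Our bounds for convex losses still differ by a factor of $\log T$ and a polynomial in $d$. Closing this gap and finding an efficient policy for that class remain open.
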